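# Optimal Rates of Monotonicity of Sum of Squares Error in the Lattice of Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining a clustering never increases its Sum of Squares Error. Rebagliati (2013) bounded the decrease from below by the smallest singular values of the data, a bound which typically vanishes when there are many more points than dimensions. Here we find, up to absolute constants, the decrease that can always be achieved. For every dataset and every clustering we build, in polynomial time, one chain of refinements whose error decreases at every level by an explicit function of the whole spectrum. We show this function has the best possible order for every spectrum, number of points and pair of cluster counts. As a consequence we get the worst-case rate of decrease of the optimal K-means cost in every dimension. We also obtain a sharper bound on the growth of Normalized Cut along a chain.

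## 1. Introduction

Sum of Squares Error (SSE) is the functional minimized in K-means clustering. Its value goes down as clusters are added, even on data without any cluster structure. To interpret an observed decrease we should therefore know how much of it is available on every dataset with the same spectrum.

The main theorem of Rebagliati (2013, Theorem 6) gives a first answer. Let the data matrix $\mathbf X\in\mathbb R^{n\times d}$ have rank $n$, and let $\mathcal C'$ refine $\mathcal C$ with $r$ more clusters. Then

$$\sum_{i=1}^{r}\sigma^2_{n+1-i}(\mathbf X)\le \mathrm{SSE}(\mathcal C)-\mathrm{SSE}(\mathcal C')\le\sum_{i=1}^{r}\sigma_i^2(\mathbf X).\tag{1}$$

The rank hypothesis forces $d\ge n$. If it is dropped, the left side is zero whenever $d\le n-r$. This is unavoidable in a bound for *all* refinements, since a refinement may leave every centroid where it was.

Our purpose is to determine the rate for well chosen refinements, with no hypothesis on the data. Let $\mathcal C$ have $K$ clusters, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of its within-cluster scatter matrix, and put $\ell_m=\log_2(2+n/(Km))$. The rate is

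$$\Psi_r=\frac{r\,\mathrm{SSE}(\mathcal C)}{n-K}+\sum_{k=1}^{r}\ \max_{m:\ k\le 2^mK\ell_1}\ \frac{\nu_m}{k+K\ell_m}.$$

Theorem 7 gives a single chain starting at $\mathcal C$ whose first $r$ splits decrease the error by $\Omega(\Psi_r)$, for all $r$ at once. The chain achieves the first term with constant one, and that term already dominates the left side of (1). Theorem 10 gives, for every $n$, $K$, $r$ and $\nu$, a dataset on which no refinement achieves more than $O(\Psi_r)$.

These results also settle the rate for the minimizers. For example, one more cluster always decreases the optimal K-means cost of $n$ points in $\mathbb R^d$ by a fraction of order at least

$$\frac1{n-K}+\frac1{dK\log(2+n/(dK))},$$

and this order is attained for all $n$, $d$ and $K$ (Corollary 12).

### 1.1. Related Literature

Spectral relaxations (Zha et al., 2001; Ding & He, 2004) limit from above what a clustering can gain. In the opposite direction, Bollobás & Nikiforov (2004), Bilu & Linial (2006) and Lev (2015) showed that binary vectors attain the spectral norm of a matrix up to a logarithmic factor. In our notation this yields one split of a single cluster which gains $\Omega(\nu_1/\log n)$. It is the term $m=1$ of the case $K=r=1$ above. We use the standard device of this literature, grouping the entries of a vector by magnitude.

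The closest work on many clusters is that of Bhattacharya et al. (2017), which builds on Har-Peled & Kushal (2005). For $\varepsilon\le1/8$ they show that $2^{O(d)}\varepsilon^{-d/2}K\log n$ centers reduce the optimal cost to an $\varepsilon$ fraction, with a lower bound matching up to factors exponential in $d$. We determine the order of the decrease for every number of added clusters and every spectrum, with constants independent of $d$. Our results do not address their regime $\varepsilon\to0$.

Our extremal datasets combine their geometric shells with Gaussian clouds, which are known to cluster poorly (see Cohen et al., 2015). Lemma 4 uses the merging rule of Ward (1963); a similar averaging over merges appears in Daneshgar et al. (2010). The envelope in Lemma 6 is a discrete version of the frequency envelopes of Tao (2001).

Section 2 collects the tools we need. Section 3 proves the rate for Sum of Squares Error and its optimality, and Section 4 transfers it to graph cuts.

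## 2. Definitions and Preliminaries of Linear Algebra

A clustering is a partition of $\{1,\dots,n\}$ into nonempty clusters. We write $\mathcal C'\subseteq\mathcal C$ if $\mathcal C'$ refines $\mathcal C$, and $\perp$ for the clustering into singletons. Throughout, $\mathcal C$ has $K<n$ clusters and $N=n-K$. An *$r$-refinement* is a refinement of $\mathcal C$ with $K+r$ clusters. A *maximal chain* is a sequence $\mathcal C=\mathcal C_0\supset\mathcal C_1\supset\dots\supset\mathcal C_N=\perp$ in which $\mathcal C_r$ is an $r$-refinement.

We write $\log$ for $\log_2$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Singular values are listed in decreasing order and padded with zeros.

**Theorem 1** (Interlacing; see Haemers, 1995). *Let a symmetric matrix have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let its compression to a $q$-dimensional subspace have eigenvalues $\mu_1\ge\dots\ge\mu_q$. Then $\lambda_i\ge\mu_i\ge\lambda_{n-q+i}$.*

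**Theorem 2** (Davidson & Szarek, 2001). *Let $\mathbf G$ be a $q\times m$ matrix of independent standard Gaussians and let $\tau>0$. The event $\sigma_1(\mathbf G)>\sqrt q+\sqrt m+\tau$ has probability at most $e^{-\tau^2/2}$. If $q\ge m$, so does the event $\sigma_m(\mathbf G)<\sqrt q-\sqrt m-\tau$.*

We also use that every finite list of real numbers is the spectrum of a real symmetric matrix with constant diagonal (Horn, 1954).

## 3. Sum of Squares Error

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of $\mathbf X$, with repetitions allowed. For use in Section 4 we give each point $p$ a weight $\omega_p\ge1$, and write $\omega(S)$ for the weight of a set. Centroids and squared errors are weighted accordingly. The usual functional has unit weights.

We equip $\mathbb R^n$ with the norm $\|f\|_\omega^2=\sum_p\omega_pf(p)^2$. The operator $\mathbf H_{\mathcal P}$, which averages over the clusters of $\mathcal P$, is then an orthogonal projection.

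Let $y_p$ be $x_p$ minus the centroid of its cluster in $\mathcal C$, and let $\mathbf Y$ have rows $y_p$. The *within-cluster spectrum* $\nu_1\ge\nu_2\ge\cdots$ consists of the eigenvalues of $\sum_p\omega_py_py_p^t$, padded with zeros. At most $N$ of them are positive, and their sum is $\mathrm{SSE}(\mathcal C)$. Put $\bar\nu=\mathrm{SSE}(\mathcal C)/N$.

Expanding the squares shows that for $\mathcal P\subseteq\mathcal C$,

$$\Delta(\mathcal P):=\mathrm{SSE}(\mathcal C)-\mathrm{SSE}(\mathcal P)=\sum_{S\in\mathcal P}g(S),\qquad g(S)=\frac{\|\sum_{p\in S}\omega_py_p\|^2}{\omega(S)}.\tag{2}$$

By Bessel's inequality, for orthonormal vectors $u_j\in\mathbb R^d$,

$$\Delta(\mathcal P)\ge\sum_j\|\mathbf H_{\mathcal P}\mathbf Yu_j\|_\omega^2.\tag{3}$$

Each term on the right can only grow when $\mathcal P$ is refined.

We first record what can be said about all refinements. It contains (1), and shows that a stronger rate requires choosing the refinement.

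**Observation 3.** *With unit weights, $\sigma_m^2(\mathbf X)\ge\nu_m\ge\sigma_{K+m}^2(\mathbf X)$, and every $r$-refinement satisfies*

$$\sum_{i=1}^r\nu_{N+1-i}\le\Delta(\mathcal C')\le\sum_{i=1}^r\nu_i.$$

*For any pair $\mathcal C'\subset\mathcal C$ and any spectrum $\nu$, each side is attained by some dataset.*

*Proof of Observation 3.* The space $\mathcal V=\ker\mathbf H_{\mathcal C}$ has dimension $N$. On it, $\mathbf Y\mathbf Y^t$ is the compression of $\mathbf X\mathbf X^t$ and has eigenvalues $\nu_1,\dots,\nu_N$. Moreover $\Delta(\mathcal C')=\mathrm{Tr}((\mathbf H_{\mathcal C'}-\mathbf H_{\mathcal C})\mathbf Y\mathbf Y^t)$, where $\mathbf H_{\mathcal C'}-\mathbf H_{\mathcal C}$ projects onto an $r$-dimensional subspace of $\mathcal V$. Theorem 1 gives the inequalities. For equality, take a dataset with columns $\sqrt{\nu_m}e_m$, where $(e_m)$ is an orthonormal basis of $\mathcal V$ whose first or last $r$ vectors span that subspace. □

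**Definition 1** (Spectral rate). *Let $b=\sum_p\omega_p/K$ and $\ell_m=\log(2+b/m)$. An index $m\ge1$ is* admissible *for an integer $k\ge1$ if $k\le2^mK\ell_1$. Put*

$$\varphi_k=\max_{m\text{ admissible for }k}\frac{\nu_m}{k+K\ell_m},\qquad\psi_k=\bar\nu+\varphi_k,\qquad\Phi_r=\sum_{k=1}^r\varphi_k,\qquad\Psi_r=\sum_{k=1}^r\psi_k.$$

Note that $\ell_m>1$, that $\varphi_k$ and $\psi_k$ are nonincreasing in $k$, and that $\Psi_r$ is nondecreasing in each $\nu_m$.

The next lemma lets us build a chain at a few levels only.

**Lemma 4.** *Given $\mathcal C\supseteq\mathcal P_0\supseteq\dots\supseteq\mathcal P_T$, there is a maximal chain such that, for $1\le r\le N$,*

$$\Delta(\mathcal C_r)\ge r\bar\nu,\qquad \Delta(\mathcal C_r)\ge\frac rR\,\Delta(\mathcal P_t)\quad\text{whenever }R\ge\max\{r,|\mathcal P_t|-K\}.$$

*Proof of Lemma 4.* Let $\mathcal Q$ refine $\mathcal P$ with $j\ge1$ more clusters, and put $D=\mathrm{SSE}(\mathcal P)-\mathrm{SSE}(\mathcal Q)$. Suppose a cluster of $\mathcal P$ of weight $a$ is divided into $q$ parts with weights $a_i$ and centroids $\mu_i$. Its contribution to $D$ is

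$$\sum_{i<i'}\frac{a_i+a_{i'}}a\,c_{ii'},\qquad c_{ii'}=\frac{a_ia_{i'}}{a_i+a_{i'}}\|\mu_i-\mu_{i'}\|^2.$$

Here $c_{ii'}$ is the cost of merging two parts, and the coefficients sum to $q-1$. Over all clusters of $\mathcal P$ they sum to $j$, so some merge costs at most $D/j$. By repeating the cheapest merge we join $\mathcal Q$ to $\mathcal P$ by a chain along which $\Delta$ is at least the linear interpolation of its two end values.

Now take the least concave majorant of the points $(|\mathcal P|-K,\Delta(\mathcal P))$, for $\mathcal P\in\{\mathcal C,\mathcal P_0,\dots,\mathcal P_T,\perp\}$. Its vertices correspond to nested clusterings. Joining consecutive ones as above gives a maximal chain lying on or above the majorant. The majorant is concave and nondecreasing, and runs from $(0,0)$ to $(N,N\bar\nu)$. Both bounds follow. □

### 3.1. A chain achieving the rate

We project the data on a sequence of directions and group the points by the size of their projections.

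**Definition 2** (Band). *A* band *of $f\in\mathbb R^n$ is a subset of one cluster of $\mathcal C$ on which $f$ is nonzero, has constant sign, and satisfies $\max|f|\le4\min|f|$. The* mass *of a set $U$ is $\sum_{p\in U}\omega_pf(p)^2$.*

For $\alpha>0$ and $\rho\ge1$, any set on which $\alpha\le f^2\le\rho\alpha$ can be divided into at most

$$2K\left(1+\tfrac14\log\rho\right)\tag{4}$$

bands. If a subspace $F\subseteq\mathbb R^n$ has an $\omega$-orthonormal basis $e_1,\dots,e_q$, the *leverage* of $p$ is $\pi_p=\omega_p\sum_ie_i(p)^2$. It is the maximum of $\omega_pf(p)^2$ over unit vectors $f\in F$, and $\sum_p\pi_p=q$. We call $F$ *spread* if the points with $\pi_p\le1/K$ have total leverage at least $q/2$.

**Lemma 5.**

i) *Every $f$ has a family of at most $7K\ell_1$ disjoint bands of total mass at least $\|f\|_\omega^2/2$.*

ii) *Let $m\ge1$. Every spread subspace of dimension $q\ge m/2$ contains some $f\ne0$ with a family of at most $7K\ell_m$ disjoint bands of total mass at least $\|f\|_\omega^2/4$.*

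*Proof of Lemma 5.* **i)** We may assume $\|f\|_\omega=1$. Discard the points with $f(p)^2<1/(2Kb)$, whose total mass is at most $1/2$. Fewer than $K$ points have mass above $1/K$; make each of them a band. On the remaining points $f^2\le1/K$, so (4) with $\rho=2b$ gives at most $3K\ell_1$ more bands.

**ii)** Let $f=\sum_i\pm e_i$ with independent uniform signs, and let $z_p=\omega_pf(p)^2$. Then $\|f\|_\omega^2=q$, $\mathbb Ez_p=\pi_p$ and $\mathbb Ez_p^2\le3\pi_p^2$. Hence

$$\mathbb E\sum_{p:\ \pi_p\le1/K}\left(z_p-\frac{K}{24}z_p^2\right)\ge\frac78\cdot\frac q2.$$

Fix signs for which the sum is at least $7q/16$. They can be found by conditional expectations, since the sum is a polynomial of degree four in the signs. A summand is negative when $z_p>24/K$, so the points with $z_p\le24/K$ have mass at least $7q/16$.

Discard those with $f(p)^2<q/(8Kb)$, losing mass at most $q/8$. The rest have mass at least $q/4$ and satisfy $q/(8Kb)\le f^2\le24/K$. Since $192b/q\le2^{9+\ell_m}$, (4) gives at most $7K\ell_m$ bands. □

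Intersecting the bands of several vectors multiplies their numbers, which is too expensive. The next lemma avoids this product. It ignores a vector at the points where another vector is relatively much larger.

**Lemma 6.** *For $t=0,\dots,T$, let $U_t$ be a union of at most $7\cdot16^tK$ bands of $f_t$, with mass $M_t$. There are clusterings $\mathcal C\supseteq\mathcal P_0\supseteq\dots\supseteq\mathcal P_T$ with*

$$|\mathcal P_t|\le K+32\cdot16^tK,\qquad\|\mathbf H_{\mathcal P_t}f_t\|_\omega^2\ge M_t/20.$$

*Proof of Lemma 6.* For $p\in U_t$ put $\hat f_t(p)=f_t(p)/\sqrt{M_t}$ and $a_t(p)=\lfloor\log_4|\hat f_t(p)|\rfloor$. For $p\in\bigcup_sU_s$ define the envelope

$$E_t(p)=\max_{s:\ p\in U_s}\big(a_s(p)-|t-s|\big).$$

It is an integer and changes by at most one from $t$ to $t+1$. Call $p$ *active at $t$* if $p\in U_t$ and $a_t(p)=E_t(p)$. The label of $p$ at $t$ is $(\operatorname{sign}f_t(p),a_t(p))$ if $p$ is active at $t$, and $*$ otherwise. Let $\mathcal P_t$ group the points by their cluster in $\mathcal C$ and their labels at $0,\dots,t$. These clusterings are nested.

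We count the clusters of $\mathcal P_t$. At most $K$ have only the label $*$. Consider those which are first active at $s$. A band contains at most two values of $a_s$, so there are at most $14\cdot16^sK$ choices for the cluster of $\mathcal C$ and the label at $s$. This label determines $E_s$. Each later label is determined by the successive increments of $E$, which lie in $\{-1,0,1\}$, and by a symbol in $\{+,-,*\}$. Therefore

$$|\mathcal P_t|\le K+\sum_{s\le t}14\cdot16^sK\cdot9^{t-s}\le K+32\cdot16^tK.$$

If $p\in U_t$ is not active at $t$, then for some $s\ne t$ we have $p\in U_s$ and $a_s(p)\ge a_t(p)+1+|t-s|$. This gives $\hat f_t(p)^2\le16^{-|t-s|}\hat f_s(p)^2$. Summing over $p$ and $s$, the inactive points carry at most a fraction $\sum_{s\ne t}16^{-|t-s|}\le2/15$ of $M_t$.

The points active at $t$ form a union of clusters of $\mathcal P_t$, each of which is a band of $f_t$. Averaging over a band keeps at least $1/16$ of its mass. Finally, $\frac{13}{15}\cdot\frac1{16}\ge\frac1{20}$. □

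**Theorem 7** (Rate of Monotonicity of Sum of Squares Error). *For every dataset and every clustering $\mathcal C$ with $K<n$ clusters there is a maximal chain such that, for all $1\le r\le N$,*

$$\mathrm{SSE}(\mathcal C)-\mathrm{SSE}(\mathcal C_r)\ge\max\{r\bar\nu,\ c\,\Psi_r\},$$

*where $c=10^{-6}$. Given the eigenvectors of the within-cluster scatter matrix, the chain is computed with polynomially many operations on real numbers.*

*Proof of Theorem 7.* Let $v_1,v_2,\dots$ be orthonormal eigenvectors for the positive eigenvalues $\nu_m$. Put $k_t=16^tK$, and consider the stages $t\ge0$ with $k_t\le\max\{K,N\}$. Let $m_t$ attain the maximum defining $\varphi_{k_t}$, and put

$$w_t=k_t\varphi_{k_t}\le\nu_{m_t}\min\{1,16^t/\ell_{m_t}\}.\tag{5}$$

We will construct nested refinements $\mathcal P_t$ of $\mathcal C$ with

$$|\mathcal P_t|-K\le33k_t,\qquad\sum_{s\le t}w_s\le377\,\Delta(\mathcal P_t).\tag{6}$$

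*Choice of directions.* Let $t_0\ge1$ be the least integer with $16^{t_0}\ge\ell_1$. We process the stages with $w_t>0$ in increasing order and divide them into four kinds. For the first three kinds we choose a unit vector $u_t$, put $f_t=\mathbf Yu_t$, and take the family of bands given by Lemma 5. We let $U_t$ be the union of its $7k_t$ bands of largest mass, or of all of them if there are fewer. From a family of at most $7K\ell$ bands this keeps at least a fraction $\min\{1,16^t/\ell\}$ of the mass. At all other stages $f_t=0$ and $U_t=\emptyset$.

**(a)** $t=t_0+j$ with $j\ge0$. Admissibility gives $16^{t_0+j}\le2^{m_t}\ell_1\le2^{m_t}16^{t_0}$. So $m_t\ge\max\{1,4j\}\ge j+1$, and $w_t\le\nu_{j+1}$. Take $u_t=v_{j+1}$. Lemma 5 i) gives $M_t\ge w_t/2$.

**(b)** $t<t_0$ and $m_t\le4t_0$. Take $u_t=v_1$, so that Lemma 5 i) gives $M_t\ge\nu_116^t/(2\ell_1)$. Since $t_0\le4^{t_0-1}<\sqrt{\ell_1}$, we have

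$$\ell_{m_t}\ge\ell_1-\log m_t\ge\ell_1/2-2.$$

Together with $\ell_{m_t}\ge1$ this yields $\ell_1\le6\ell_{m_t}$. Thus $w_t\le6\nu_116^t/\ell_1$.

In the remaining stages $t<t_0$ and $m_t>4t_0$. Let $W_t$ consist of the vectors in the span of $v_1,\dots,v_{m_t}$ which are orthogonal to all directions chosen earlier, and let $F_t=\mathbf YW_t$. On $W_t$ we have $\|\mathbf Yu\|_\omega^2\ge\nu_{m_t}\|u\|^2$, with $\nu_{m_t}>0$. Hence

$$\dim F_t\ge m_t-t_0\ge\max\{m_t/2,\ 2t_0\}.$$

**(c)** $F_t$ is spread. Choose $u_t\in W_t$ by Lemma 5 ii). By (5), $M_t\ge w_t/4$.

**(d)** $F_t$ is not spread. We choose no direction.

Apply Lemma 6. Fix an ordering of the points by decreasing $\omega_p\|y_p\|^2$, and refine the $t$-th clustering by making the first $\min\{k_t,n\}$ points singletons. Call the result $\mathcal P_t$. These clusterings are nested and satisfy the first part of (6).

*Estimate of the decrease.* Fix $t$ and write $\Gamma=\Delta(\mathcal P_t)$. We sum $w_s$ over the stages $s\le t$ of each kind separately.

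The directions of kind (a) are orthonormal, so by (3) and Lemma 6 their sum is at most $40\Gamma$. In the same way, the sum for kind (c) is at most $80\Gamma$. If $s^*\le t$ is the last stage of kind (b), the sum for that kind is at most

$$\frac{16}{15}\cdot\frac{6\nu_116^{s^*}}{\ell_1}\le12.8\,M_{s^*}\le256\,\Gamma.$$

Let $s\le t$ be of kind (d), and let $\pi_p$ be the leverages of $F_s$. Every unit vector of $F_s$ equals $\mathbf Yu$ with $\|u\|^2\le1/\nu_{m_s}$, so

$$\omega_p\|y_p\|^2\ge\nu_{m_s}\pi_p\ge w_s\pi_p.$$

The points with $\pi_p>1/K$ have total leverage at least $\dim F_s/2\ge t_0$. Taking $k_t$ of them, or all of them if there are fewer, we collect leverage at least $\min\{16^t,t_0\}$. By (2), the singletons of $\mathcal P_t$ therefore give $\Gamma\ge w_s\min\{16^t,t_0\}$. There are at most $\min\{t+1,t_0\}$ such stages $s$, so their sum is at most $\Gamma$. Adding the four sums proves (6).

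*Completion of the chain.* Apply Lemma 4. Given $r$, let $t$ be the largest stage with $k_t\le\max\{K,r\}$, so that $r<16k_t$.

For $k\le K$ every index is admissible, and $\varphi_k\le2\varphi_K$. Since $\varphi$ is nonincreasing, it follows that $\Phi_{k_t}\le2w_0+15\sum_{s<t}w_s$. If $r\ge k_t$ then $\Phi_r\le(r/k_t)\Phi_{k_t}$. Otherwise $t=0$ and $\Phi_r\le2(r/k_0)w_0$. In both cases, by (6) and Lemma 4 with $R=33k_t$,

$$\Phi_r\le17\,\frac r{k_t}\sum_{s\le t}w_s\le17\cdot377\cdot33\ \Delta(\mathcal C_r).$$

Lemma 4 also gives $r\bar\nu\le\Delta(\mathcal C_r)$. Hence $\Psi_r=r\bar\nu+\Phi_r\le10^6\Delta(\mathcal C_r)$.

There are $O(\log n)$ stages. The construction uses only linear algebra, sorting, conditional expectations and cheapest merges, so it takes polynomially many operations. □

With unit weights, Observation 3 shows that $r\bar\nu$ is at least the left side of (1). It is positive whenever $\mathrm{SSE}(\mathcal C)>0$.

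### 3.2. Optimality of the rate

For the rest of Section 3 all weights are one, so $b=n/K$. For any family of vectors, $g(S)$ denotes the squared norm of the sum over $S$, divided by $|S|$. Put $h(a)=a\ln(e/a)$ and $h(0)=0$. We have $h(a)\le2\sqrt a$ on $[0,1]$.

**Lemma 8.** *If $q\ge64m$, there are $z_1,\dots,z_q\in\mathbb R^m$ with $\sum_pz_pz_p^t\succeq\mathbf I$ and $\sum_p\|z_p\|^2\le40m$ such that every set $S$ of size $s$ satisfies*

$$\Big\|\sum_{p\in S}z_p\Big\|\le\sqrt s\left(2\sqrt{m/q}+6\sqrt{h(s/q)}\right).$$

*Proof of Lemma 8.* Let $\mathbf G$ be a Gaussian $q\times m$ matrix. By Theorem 2 with $\tau=3\sqrt q/8\ge3$, we have $\sigma_m(\mathbf G)\ge\sqrt q/2$ except with probability $e^{-9/2}$.

For each set of $s\ge1$ rows apply Theorem 2 with $\tau^2=4s\ln(eq/s)$. There are at most $(eq/s)^s$ such sets, so the total probability of failure is at most $\sum_{s\ge1}e^{-s}<0.6$. Thus some $\mathbf G$ has $\sigma_m(\mathbf G)\ge\sqrt q/2$, while each of its submatrices of $s$ rows has norm at most $\sqrt m+3\sqrt{q\,h(s/q)}$.

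Take the rows of $2\mathbf G/\sqrt q$. The case $s=q$ shows this matrix has norm at most $6.25$, which gives the bound $40m$. □

We now stack such clouds at different scales. The measure $\eta$ below lets us bound all refinements at once, because it is additive over clusters.

**Lemma 9.** *Let $i\ge11$ and $m,L\ge1$ be integers, let $\delta>0$, and put $\varepsilon=\min\{1,32L/2^i\}$. There is a family of fewer than $2^{L+i-5}m$ vectors $z_p\in\mathbb R^m$, and a nonnegative measure $\eta$ on it, such that*

$$\sum_pz_pz_p^t\succeq2^i\delta\,\mathbf I,\qquad g(S)=O(\delta+\eta(S))\quad\text{for all }S\ne\emptyset.$$

*The total mass of $\eta$ is zero if $\varepsilon=1$, and is at most $2^i\delta\min\{m,\ln(e/\varepsilon^2)\}$ otherwise.*

*Proof of Lemma 9.* Put $\theta=2^i\delta$. For $j=0,\dots,L-1$, let layer $j$ consist of the vectors of Lemma 8 with $q_j=2^{j+i-5}m$, multiplied by $\sqrt{\theta/L}$. The claims on the number of vectors and on their scatter follow.

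Let $S$ have $s$ points, $s_j$ of them in layer $j$, and put $a_j=s_j/q_j$. Then $\sqrt{g(S)}\le6\sqrt{\theta/L}\,(A_1+A_2+A_3)$, where

$$A_1=\sum_j\sqrt{\frac{s_j}s\cdot\frac m{q_j}},\qquad A_2=\sum_{j:\ a_j\le\varepsilon^2}\sqrt{\frac{s_j}s\,h(a_j)},\qquad A_3=\sum_{j:\ a_j>\varepsilon^2}\sqrt{\frac{s_j}s\,h(a_j)}.$$

By Cauchy–Schwarz, $A_1^2\le\sum_jm/q_j\le2^{6-i}$. So $\theta A_1^2/L=O(\delta)$.

In $A_2$, a term with $\varepsilon^2q_j\le s$ is at most $\sqrt{2\varepsilon}\,(\varepsilon^2q_j/s)^{1/2}$. A term with $\varepsilon^2q_j>s$ is at most $\sqrt{2\varepsilon}\,(s/(\varepsilon^2q_j))^{1/4}$. These bounds form two geometric series, so $A_2^2=O(\varepsilon)$ and $\theta A_2^2/L=O(\delta)$.

If $\varepsilon=1$ then $A_3=0$ and we take $\eta=0$. Otherwise Cauchy–Schwarz gives $A_3^2\le\ln(e/\varepsilon^2)\sum_ja_j$. It then suffices to give each point of layer $j$ the mass $\theta\ln(e/\varepsilon^2)/(Lq_j)$, for a total of $\theta\ln(e/\varepsilon^2)$. Since $g(S)\le\sum_{p\in S}\|z_p\|^2$, we may instead give each point the mass $\|z_p\|^2/40$, for a total of at most $\theta m$. We use the choice with the smaller total. □

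**Theorem 10** (Optimality for Every Spectrum). *Let $K<n$, $1\le r\le N$ and $\nu_1\ge\dots\ge\nu_N\ge0$. Let $\mathcal C$ have $K$ clusters whose sizes differ by at most one. There is a dataset with within-cluster spectrum $\nu$ on which every $r$-refinement satisfies*

$$\mathrm{SSE}(\mathcal C)-\mathrm{SSE}(\mathcal C')=O(\Psi_r).$$

*The dataset can be taken in $\mathbb R^d$ whenever at most $d$ of the $\nu_m$ are positive.*

*Proof of Theorem 10.* The case $\nu_1=0$ is trivial. Otherwise let $\delta=\psi_r>0$, so that $r\delta\le\Psi_r$ and $\sum_m\nu_m\le N\delta$. We treat the eigenvalues above and below $2^{11}K\delta$ separately.

*Large eigenvalues.* For $i\ge11$ let $m_i$ be the number of $\nu_m$ exceeding $2^iK\delta$, and consider only those $i$ with $m_i\ge1$. From $\sum_m\nu_m\le n\delta$ we get

$$2^im_i\le b,\qquad\sum_i2^im_i\le2b.$$

Let block $i$ be the family of Lemma 9 with $m=m_i$ and $L_i=\max\{1,\lfloor\log(b/(4^im_i))\rfloor\}$. Place different blocks in orthogonal coordinate spaces. Block $i$ has at most $2^{i-4}m_i+2^{-i-5}b$ points, so all blocks together have at most $b/4$.

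Each cluster of $\mathcal C$ has at least $b/2$ points. Put in it one copy of every block and one negated copy, and fill it up with zero vectors. Let $\mathbf Z$ be the resulting data matrix. Its columns lie in $\mathcal V=\ker\mathbf H_{\mathcal C}$. The matrix $\mathbf Z^t\mathbf Z$ is block diagonal, and its $i$-th block has order $m_i$ and is at least $2^{i+1}K\delta\,\mathbf I$. If $2^iK\delta<\nu_m\le2^{i+1}K\delta$ then $m\le m_i$. Therefore

$$\sigma_m^2(\mathbf Z)\ge\nu_m\quad\text{whenever }\nu_m>2^{11}K\delta.\tag{7}$$

Give each copy its measure from Lemma 9, and let $\eta$ be the sum of these measures. Let $S$ lie in one cluster, and let $S_i^\pm$ be its intersections with the two copies of block $i$. Omitting empty intersections, orthogonality gives

$$\|\mathbf Z^t\mathbf 1_S\|^2\le2\sum_{i,\pm}|S_i^\pm|\,g(S_i^\pm)=O\big(|S|(\delta+\eta(S))\big).\tag{8}$$

*The mass of $\eta$.* Consider a block $i$ with $\varepsilon=32L_i/2^i<1$, and write $\ell=\ell_{m_i}$. Since $b/m_i\ge2$,

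$$\ell\le1+\log(b/m_i)\le L_i+2i+2\le L_i+2^{i/2}.$$

As $2^{-i}\le\varepsilon/32$, we obtain $\ell/2^i\le\varepsilon/32+\sqrt{\varepsilon/32}\le\sqrt\varepsilon/4$. The integer $J=\lfloor\log(2^{i-1}/\ell)\rfloor$ thus satisfies $J\ge\max\{1,\frac12\log(1/\varepsilon)\}$, and so $\ln(e/\varepsilon^2)\le5J$. With $J_i=\min\{m_i,J\}$, each copy of the block has $\eta$-mass at most $5\cdot2^i\delta J_i$.

Let $I_i$ be the set of integers in $[K\ell,\,2^{J_i}K\ell)$. Each of the $J_i$ doubling intervals contributes at least $1/4$ to the harmonic sum, so $\sum_{k\in I_i}1/k\ge J_i/4$. For $k\in I_i$ the index $m_i$ is admissible and $K\ell\le k<2^{i-1}K$. Hence

$$\psi_k\ge\frac{\nu_{m_i}}{2k}>\frac{2^iK\delta}{2k}>\delta=\psi_r.$$

In particular $k<r$. There are $2K$ copies of each block, so the total mass of $\eta$ is at most

$$40\sum_{k<r}\ \sum_{i:\ k\in I_i}\frac{2^iK\delta}k\le160\sum_{k<r}\psi_k\le160\,\Psi_r.\tag{9}$$

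Here we bounded each inner sum by twice its largest term.

*Small eigenvalues.* Put $\beta_m=\min\{\nu_m,2^{11}K\delta\}$. Write $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_K$, where $\mathcal V_j$ consists of the vectors of sum zero supported on the $j$-th cluster. We build a symmetric operator $\mathbf B$ on $\mathcal V$, with spectrum $\beta$, whose compression to each $\mathcal V_j$ has norm $O(\delta)$.

Write $N=aK+\rho$ with $0\le\rho<K$. Then $\rho$ of the spaces $\mathcal V_j$ have dimension $a+1$ and the others have dimension $a$. Choose an orthonormal basis of each. Arrange these $N$ vectors in $a$ groups of size $K$ and one group of size $\rho$, with at most one vector of each $\mathcal V_j$ in any group.

Give the last group the $\rho$ smallest $\beta_m$, whose average is at most $\delta$. If $a\ge1$, deal the other values cyclically, in decreasing order, to the $a$ full groups. Each receives a sum of at most $\beta_1+N\delta/a=O(K\delta)$.

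On the span of each group, let $\mathbf B$ have the assigned eigenvalues and constant diagonal. The compression of $\mathbf B$ to $\mathcal V_j$ is then diagonal with entries $O(\delta)$. Extend $\mathbf B$ by zero on $\mathcal V^\perp$. If $S$ lies in the $j$-th cluster, the projection of $\mathbf 1_S$ on $\mathcal V$ lies in $\mathcal V_j$, so

$$\mathbf 1_S^t\mathbf B\mathbf 1_S=O(\delta|S|).\tag{10}$$

*The dataset.* By (7) and the choice of $\beta$, the $m$-th eigenvalue of $\mathbf A=\mathbf Z\mathbf Z^t+\mathbf B$ on $\mathcal V$ is at least $\nu_m$. Let $e_m\in\mathcal V$ be corresponding orthonormal eigenvectors, and let $\mathbf X=\mathbf Y$ have the columns $\sqrt{\nu_m}e_m$ with $\nu_m>0$. Its within-cluster spectrum is $\nu$, and $\mathbf Y\mathbf Y^t\preceq\mathbf A$. By (8) and (10), this dataset satisfies $g(S)=O(\delta+\eta(S))$ for every $S$ inside a cluster.

An $r$-refinement has at most $2r$ clusters which are not clusters of $\mathcal C$, and $g$ vanishes on the clusters of $\mathcal C$. By (2) and (9), its decrease is $O(r\delta+\Psi_r)=O(\Psi_r)$. □

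The result can also be stated with exactly the data used in (1).

**Corollary 11.** *Let $\Psi_r^\sigma$ be the rate computed from the numbers $\sigma^2_{K+m}(\mathbf X)$ in place of $\nu_m$. The chain of Theorem 7 satisfies $\Delta(\mathcal C_r)\ge c\Psi_r^\sigma$. For all $K$, $r$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$, some dataset with these singular values has a clustering into $K$ clusters whose $r$-refinements all satisfy $\Delta=O(\Psi^\sigma_r)$.*

*Proof of Corollary 11.* The first claim follows from Observation 3, because the rate is monotone in $\nu$. For the second, apply Theorem 10 with $\nu_m=\sigma_{K+m}^2$, and append the $K$ columns $\sigma_j\mathbf 1_{C_j}/\sqrt{|C_j|}$, where $C_1,\dots,C_K$ are the clusters. □

### 3.3. The minimizers

Let $\mathrm{OPT}_K$ be the minimum Sum of Squares Error with $K$ clusters.

**Corollary 12** (Rate of Monotonicity of Minimum Sum of Squares Error). *For $1\le r\le n-K$ put*

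$$\kappa=\min\left\{1,\ \frac r{n-K}+\frac1d\log\left(1+\frac r{K\log(2+n/(dK))}\right)\right\}.$$

*Every dataset of $n$ points in $\mathbb R^d$ satisfies $\mathrm{OPT}_K-\mathrm{OPT}_{K+r}=\Omega(\kappa)\,\mathrm{OPT}_K$. For all $n,d,K,r$, some such dataset with $\mathrm{OPT}_K>0$ satisfies $\mathrm{OPT}_K-\mathrm{OPT}_{K+r}=O(\kappa)\,\mathrm{OPT}_K$.*

*Proof of Corollary 12.* Let $\mathcal C$ be optimal and put $\gamma_m=\log(1+r/(K\ell_m))$. We will use that $\ell_m\le\ell_{m'}\log(2m'/m)$ for $m\le m'$. Let $m_0$ be the largest $m\le d$ with $m<\gamma_m$, or zero if there is none.

For $m_0<m\le d$ the index $m$ is admissible for every $k\le r$. So

$$\Phi_r\ge\nu_m\sum_{k\le r}\frac1{k+K\ell_m}\ge\frac{\nu_m\gamma_m}3\ge\frac{\nu_m\gamma_d}{3\log(2d/m)},$$

where the last step uses concavity of the logarithm. Since $\sum_{m\le d}\log(2d/m)\le3d$, we get $\sum_{m>m_0}\nu_m\le9d\,\Phi_r/\gamma_d$.

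If $m_0\ge1$, then $\ell_1\le m_0\ell_{m_0}$, and

$$r>(2^{m_0}-1)K\ell_1/m_0\ge2^{(m_0-1)/2}K\ell_1.$$

For $1\le j\le\lceil m_0/2\rceil$, the interval $(2^{j-2}K\ell_1,\,2^{j-1}K\ell_1]$ contains at least $2^{j-3}K\ell_1$ integers $k$. All of them satisfy $k\le r$ and $\varphi_k\ge\nu_j/(2^jK\ell_1)$. Thus $\Phi_r\ge\frac18\sum_{j\le\lceil m_0/2\rceil}\nu_j\ge\frac1{16}\sum_{j\le m_0}\nu_j$.

Together these bounds give $\mathrm{OPT}_K\le(16+9d/\gamma_d)\Phi_r$. Hence $\Psi_r=\Omega(\kappa)\mathrm{OPT}_K$, and Theorem 7 proves the first claim.

For the second claim, apply Theorem 10 with $\min\{d,N\}$ eigenvalues equal to one and the others zero. Translate the clusters far enough apart that $\mathcal C$ is optimal and every optimal clustering with $K+r$ clusters refines it. If $d\le N$, then $\mathrm{OPT}_K=d$ and $\Psi_r\le rd/N+\gamma_d$. If $d>N$, the relative decrease is exactly $r/N$ by Observation 3. Since the relative decrease never exceeds one, the claim follows. □

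## 4. Normalized Cut and Ratio Cut

Consider an undirected weighted graph on $n$ vertices, with loops allowed. Let $\mathbf W$ be its adjacency matrix and $\mathbf D$ the diagonal matrix of its degrees $d_p>0$. We scale the weights so that the least degree is one. Let $\mathbf L=\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, and let $\mathbf G_{\mathcal C}$ be the orthogonal projection onto the span of the vectors $\mathbf D^{1/2}\mathbf 1_S$, $S\in\mathcal C$. The Normalized Cut is (see von Luxburg, 2007)

$$\mathrm{NCUT}(\mathcal C)=\sum_{S\in\mathcal C}\frac{\mathrm{cut}(S,S^c)}{\mathrm{vol}(S)}=\mathrm{Tr}(\mathbf G_{\mathcal C}\mathbf L).$$

This functional grows under refinement. Rebagliati (2013, Theorem 13) bounds its growth from above by the sum of the $r$ largest eigenvalues of $\mathbf L$.

Let $\tau_1\le\dots\le\tau_N$ be the eigenvalues of the compression of $\mathbf L$ to $\ker\mathbf G_{\mathcal C}$, and let $\bar\tau$ be their mean. Define $\Psi_r$ from the gaps $\nu_m=\tau_N-\tau_m$, with $b=\sum_pd_p/K$.

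**Theorem 13** (Rate of Anti-Monotonicity of Normalized Cut). *For every such graph and every clustering $\mathcal C$ with $K<n$ clusters there is a maximal chain such that, for all $1\le r\le N$,*

$$\mathrm{NCUT}(\mathcal C_r)-\mathrm{NCUT}(\mathcal C)\le\min\{r\bar\tau,\ r\tau_N-c\Psi_r\}.$$

*Conversely, fix $n,K,r$ and any gaps $\nu_1\ge\dots\ge\nu_N=0$. After the gaps are multiplied by a small enough positive factor, they are realized by a regular graph and a clustering whose $r$-refinements all increase the Normalized Cut by at least $r\tau_N-O(\Psi_r)$.*

*Proof of Theorem 13.* Let $e_m$ be orthonormal eigenvectors of the compression. Give vertex $p$ the weight $d_p$ and the position $y_p=d_p^{-1/2}(\sqrt{\nu_m}e_m(p))_{m\le N}$. The centroids of $\mathcal C$ are zero and the within-cluster spectrum is $\nu$. For an $r$-refinement, $\mathbf P=\mathbf G_{\mathcal C'}-\mathbf G_{\mathcal C}$ projects onto an $r$-dimensional subspace of $\ker\mathbf G_{\mathcal C}$. By (2),

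$$\Delta(\mathcal C')=\sum_m\nu_m\,e_m^t\mathbf Pe_m=r\tau_N-\big(\mathrm{NCUT}(\mathcal C')-\mathrm{NCUT}(\mathcal C)\big).$$

Since $\bar\nu=\tau_N-\bar\tau$, Theorem 7 gives the first claim.

For the converse take $\mathbf Y$ from Theorem 10 and let $\mathbf W=\mathbf 1\mathbf 1^t/n+\epsilon\mathbf Y\mathbf Y^t$. For small $\epsilon>0$ all weights are positive, all degrees equal one, and $\tau_m=1-\epsilon\nu_m$. The increase is $r-\epsilon\Delta(\mathcal C')$, with $\Delta$ computed for $\mathbf Y$. The claim follows because $\Psi_r$ is homogeneous of degree one in $\nu$. □

By Theorem 1, the term $r\bar\tau$ is already at most the earlier upper bound. The same proof applies to the Ratio Cut, using unit weights, the Laplacian $\mathbf D-\mathbf W$ and $\mathbf H_{\mathcal C}$ in place of $\mathbf G_{\mathcal C}$.

## 5. Discussion

We determined, up to absolute constants, the decrease of Sum of Squares Error that the spectrum guarantees under refinement, and showed that one chain achieves it at every level. The result needs neither full dimensionality nor distinct centroids. It concerns chosen refinements and minimizers; for arbitrary refinements Observation 3 is exact.

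For model validation, $\Psi_r$ is a baseline. A decrease of this order can be obtained on every dataset with the given spectrum, so it is not by itself evidence of further clusters. We have not optimized the constants, and they are too far apart to give a practical test. Narrowing them, and finding the optimal rate for Normalized Cut when the spectral gaps are not small, are left open.
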